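# A Universal Price for Medium Access Games with Reciprocal Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close selfish wireless links can come to the optimal centralized schedule when they all pay the same price per transmission. We assume Rayleigh fading, no thermal noise and reciprocal interference. Reciprocity holds for arbitrary locations and powers when every transmission is answered by an inverse power echo. For every price, we compute in closed form the worst-case ratio between the goodput of the best Nash equilibrium and that of the optimal schedule. The price $e^{-2/e}\approx0.479$ guarantees the fraction $4e^{-4/e}\approx0.918$ in every such network, and no price guarantees more. In stationary planar networks with summable interference, including Poisson networks, log-linear learning approaches this guarantee on average in a time independent of the network size. If only the forward packets are counted, the game with echo has an equilibrium within a factor $0.646$ of the optimum, at another universal price. Without the echo, no constant factor is possible in general.

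**Index Terms:** Game Theory; Medium Access Control; Pricing; Price of Stability; Stochastic Geometry; Log-linear Learning

## I. INTRODUCTION

This paper concerns the efficiency of pricing at the medium access layer. Hanawal, Altman and Baccelli [1] studied a Poisson network in which each node selfishly picks its medium access probability (MAP) and pays for its transmissions. They found that in dense networks the price $1/e$ makes the best common MAP an equilibrium. This price depends on none of the physical parameters.

Both the players and the benchmark in [1] ignore the actual locations of the nodes, and this can cost a great deal. Suppose that two links conflict exactly when they are within distance $R$. In a dense network the best common MAP yields $1/(e\pi R^2)$ successes per unit area. A schedule that uses the locations approaches $2/(\sqrt3R^2)$, which is almost ten times more. We therefore let each link react to its own interference, and we compare the outcome with the optimal schedule.

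Our assumptions are the following:

- The links are static and saturated, and their locations are arbitrary.
- Fading is Rayleigh and thermal noise is negligible.
- Each link chooses its own MAP, and all links pay the same price per active slot.
- Interference is reciprocal: two links reduce each other's success probability by the same factor. Section II derives this from a two-way exchange, and Section VII examines one-way traffic.

We obtain four results.

1. For every price we determine the exact fraction of the optimal goodput that the best equilibrium guarantees. It is $2/e\approx0.736$ at the price of [1]. Its unique maximum is $4e^{-4/e}\approx0.918$, at the price $e^{-2/e}$. The matching examples have a single equilibrium, so no selection rule improves on it.
2. The guarantee is attained by the equilibria that log-linear learning selects. For these equilibria, tailoring the price to the network does not help in the worst case.
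3. The guarantee extends to every stationary planar network with summable interference, whether its points attract or repel each other. Learning approaches it, in time average, after a time that depends on the accuracy and on the law of the network but not on its size.
4. In the one-way game, all equilibria at all prices can be arbitrarily inefficient. The echo restores a fraction $0.646$ of the one-way optimum. For equal link lengths, equal powers and a large decoding threshold, the fraction $0.918$ holds without the echo, at an approximate equilibrium.

**Related Work:** Location-dependent MAPs in Poisson networks were studied in [2] and [3] for cooperative nodes. In particular, [2] maximizes goodput by a Gibbs sampler in which a node must know the harm it does to the others. It is noted in [3] that the symmetric equilibria of [1] exclude such adaptation.

Andrews and Dinitz [4] and Dinitz [5] introduced a capacity game without fading whose payoffs correspond to the price $1/2$. Ásgeirsson and Mitra [6] showed that no-regret play in that game is within a constant factor of the optimum, for uniform powers in metric spaces. Dams, Hoefer and Kesselheim [7] transferred such guarantees to Rayleigh fading at a loss of $O(\log^*n)$. Halldórsson and Tonoyan [8] reduced the gap between the optima with and without fading to a constant. The game-theoretic bounds in this line of work cover all no-regret outcomes, but they rely on a metric and do not identify the constants. Ours concern the best equilibrium, hold for arbitrary reciprocal gains, and are exact at every price.

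Several tools come from elsewhere. The inverse power echo is a feature of FlashLinQ [9]. Gibbs sampling of a symmetric interference energy appears in [10]. Bounding the best equilibrium through a potential [11] is the method of [12], and proving tightness through iterated dominance follows [13]. Our random thinning is in the spirit of the Caro–Wei bound [14]. Log-linear learning is due to Blume [15], and Young [16] obtained size-independent convergence times for coordination games. Our analysis of learning adapts Holley's free energy method [17].

Section II describes the model. Sections III and IV treat the team problem and the game. Section V computes the price of stability. Section VI deals with learning and stationary networks, and Section VII with one-way goodput. Section VIII concludes. The longer proofs are in the Appendices.

## II. MODEL AND SETUP

Let $V$ be a finite, nonempty set of links. Link $i$ sends from $X_i$ to $y_i$ at power $P_i>0$. The mean gain between two nodes is $g(u,v)=g(v,u)\in[0,\infty)$, and $g_i=g(X_i,y_i)>0$. Received powers are multiplied by independent unit exponential variables. A packet is decoded when its signal to interference ratio exceeds $T$.

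When the set $S$ is active, the packet of link $i$ is decoded with probability $\exp(-\sum_{j\in S}k_{ij})$, where $k_{ii}=0$ and

$$k_{ij}=\log\Big(1+T\,\frac{P_j\,g(X_j,y_i)}{P_i\,g_i}\Big),\qquad j\ne i. \tag{1}$$

This is the standard product formula for Rayleigh fading, see e.g. [2].

**The echo:** Divide each slot into two halves with independent fading. In the first half, the active transmitters send. In the second half, the receiver of each active link $j$ replies at a power proportional to $1/(P_jg_j)$. It replies whether or not it decoded the packet, so both ends must know the access decisions of their link. An exchange succeeds when both halves are decoded, with the same threshold $T$.

At $X_i$, the mean power received from $y_j$, divided by that received from $y_i$, is $P_ig(X_i,y_j)/(P_jg_j)$. The reply is therefore decoded with probability $\exp(-\sum_{j\in S}k_{ji})$. The exchange succeeds with probability $e^{-I_i(S)}$, where

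$$I_i(S)=\sum_{j\in S}K_{ij},\qquad K_{ij}=k_{ij}+k_{ji}. \tag{2}$$

We call $K_{ij}$ the weight between $i$ and $j$, and $I_i$ the interference at $i$. With equal lengths and powers, as in [1], the receivers simply reply at a common power.

**Definition 1.** A *reciprocal network* is a symmetric matrix $K$ with finite nonnegative entries and zero diagonal, in which link $i$ succeeds with probability $e^{-I_i(S)}$.

Every such matrix arises from suitable gains: take $P_i=g_i=1$ and $g(X_j,y_i)=(e^{K_{ij}/2}-1)/T$.

If the links are active independently with MAPs $p=(p_j)$, the success probability of link $i$ is $e^{-I_i(p)}$, where

$$I_i(p)=-\sum_j\log\big(1-p_j(1-e^{-K_{ij}})\big).$$

The $j$th term equals $K_{ij}$ when $p_j=1$. By convexity and the bound $1-e^{-x}\ge x/(1+x)$,

$$\frac{p_jK_{ij}}{1+K_{ij}}\le-\log\big(1-p_j(1-e^{-K_{ij}})\big)\le p_jK_{ij}. \tag{3}$$

We identify a set $S$ with its indicator vector.

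## III. SCHEDULING: THE TEAM CASE

The goodput of a profile and the capacity of the network are

$$W(p)=\sum_ip_ie^{-I_i(p)},\qquad W^*=\max_{S\subseteq V}W(S).$$

Consider any policy that does not observe the instantaneous fading. Its goodput is the mean of $W(S)$ over the random active set $S$, so it is at most $W^*$. Thus $W^*$ is the best that a single operator can achieve with full knowledge of the gains. It dominates Aloha with any choice of MAPs.

## IV. SCHEDULING: THE NON-COOPERATIVE CASE

A central agent sets a price $\rho=e^{-s}\in(0,1)$ per active slot. Link $i$ maximizes the goodput based utility of [1],

$$U_i(p)=p_i\big(e^{-I_i(p)}-\rho\big).$$

Hence $p$ is a Nash equilibrium if and only if, for every $i$,

$$I_i(p)<s\ \Rightarrow\ p_i=1,\qquad I_i(p)>s\ \Rightarrow\ p_i=0. \tag{4}$$

Define the potential

$$\Psi_s(S)=s|S|-\sum_{\{i,j\}\subseteq S}K_{ij}=\sum_{i\in S}\Big(s-\frac{I_i(S)}2\Big), \tag{5}$$

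and let $\Psi_s^*$ be its maximum. By symmetry of $K$, adding $i$ to $S$ changes $\Psi_s$ by $s-I_i(S)$. Comparing with (4) gives the following.

**Lemma 1.** Every maximizer of $\Psi_s$ is a pure Nash equilibrium.

We call these equilibria *stable*, because they are the ones selected by the learning rule of Section VI as its noise vanishes.

Other equilibria can be arbitrarily poor. In a star with weights larger than $s$, the center alone forms an equilibrium. We therefore study the price of stability, which is the worst-case ratio between $W^*$ and the goodput of the best equilibrium.

## V. PRICE OF STABILITY

We first compare the potential with the capacity.

**Lemma 2.** In every reciprocal network, $\Psi_s^*\ge\kappa(s)W^*$, where $\kappa(s)=\min\{s,\ es^2/2\}$.

*Proof.* Let $O$ be an optimal set and write $I_i=I_i(O)$. Keep each $i\in O$ independently with probability $t_i=\min\{1,s/I_i\}$. Since $t_it_j\le(t_i^2+t_j^2)/2$, the mean potential of the resulting set is at least

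$$\sum_{i\in O}\big(st_i-t_i^2I_i/2\big).$$

We show that the $i$th term is at least $\kappa(s)e^{-I_i}$.

If $I_i\ge s$, the term is $s^2/(2I_i)\ge(es^2/2)e^{-I_i}$, because $e^x\ge ex$.

If $I_i\le s$, the term is $s-I_i/2$. The function $(s-x/2)e^x$ is log-concave on $[0,s]$. It is therefore at least the smaller of its end values $s$ and $se^s/2$, and both are at least $\kappa(s)$. ∎

Now let $S$ be a stable equilibrium. Each $i\in S$ has $I_i(S)\le s$, so (5) gives $W(S)\ge m(s)\Psi_s^*$, where

$$m(s)=\min_{0\le x\le s}\frac{e^{-x}}{s-x/2}=\begin{cases}1/s,& s\le1/2,\\ 2e^{1-2s},&1/2\le s\le1,\\ 2e^{-s}/s,& s\ge1.\end{cases}$$

Indeed, the logarithmic derivative of the ratio is $-1+1/(2s-x)$, so the minimum is at the point of $[0,s]$ nearest to $2s-1$. Combining this with Lemma 2 yields $W(S)\ge c(s)W^*$, with

$$c(s)=m(s)\kappa(s)=\begin{cases}es/2,&0<s\le1/2,\\ s^2e^{2-2s},&1/2\le s\le2/e,\\ 2se^{1-2s},&2/e\le s\le1,\\ 2e^{-s},&s\ge1.\end{cases} \tag{6}$$

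This proves the first part of our main result. The second part says that the bound is exact at every price, even when mixed equilibria are allowed.

**Theorem 1.** Fix a price $\rho=e^{-s}\in(0,1)$.

(i) In every reciprocal network, every stable equilibrium has goodput at least $c(s)W^*$.

(ii) For every $\varepsilon>0$ there is a reciprocal network with exactly one Nash equilibrium, pure or mixed, and its goodput is at most $(c(s)+\varepsilon)W^*$.

The price of stability over reciprocal networks is therefore exactly $1/c(s)$.

**Optimal Pricing:** The function $c$ increases strictly up to $2/e$ and decreases strictly afterwards. Put

$$s_*=2/e,\qquad\rho_*=e^{-2/e}=0.4791\ldots,\qquad c_*=4e^{-4/e}=0.9183\ldots$$

**Corollary 1.** At the price $\rho_*$, every reciprocal network has a pure Nash equilibrium with goodput at least $c_*W^*$. Every other price guarantees strictly less.

For comparison, the price $1/e$ guarantees $0.7357\ldots$ and the price $1/2$ guarantees $0.8875\ldots$

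A central agent who knows the network might hope to do better by adapting the price to it. For stable equilibria this fails in the worst case.

**Theorem 2.** For every $\varepsilon>0$ there is a reciprocal network in which, at every price in $(0,1)$, every stable equilibrium has goodput at most $(c_*+\varepsilon)W^*$.

**Remark 1.** The exact optimality found in [1] has an analogue when an optimal set $O$ gives all its members the same interference $u>0$. Removing a member $j$ cannot increase $W$, so $1\ge\sum_{i\in O}(e^{K_{ij}}-1)\ge u$. Adding an outsider with interference $x$ cannot increase $W$ either, so $e^{-x}\le xe^{-u}$. Together these force $x\ge u$. Thus $O$ is an equilibrium at the price $e^{-u}$.

## VI. LEARNING AND STATIONARY NETWORKS

**Log-linear Learning:** Fix the price $\rho_*$ and a parameter $\eta>0$. Each link revises its decision at the times of its own Poisson clock of rate one. If its current success probability is $q$, it chooses to be active with probability

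$$\frac{q^\eta}{q^\eta+\rho_*^\eta}.$$

We assume that a link knows $q$ when it revises. It needs no other information.

The active set $S_t$ is a reversible Markov chain with invariant law $\pi(S)\propto\exp(\eta\Psi_{s_*}(S))$. As $\eta\to\infty$, this law concentrates on the stable equilibria. The chain may mix very slowly, but the next bound does not require it to mix.

**Theorem 3.** Partition a reciprocal network of $n$ links into blocks of at most $b$ links. Let $h_i$ be the total weight between $i$ and the links outside its block. Start from the empty set or from any pure equilibrium. Then for all $t>0$,

$$\frac1t\int_0^t\mathbb E\,W(S_u)\,du\ \ge\ c_*W^*-2\sum_i\min\{1,h_i\}-\frac n\eta-n\sqrt{\frac{b(\eta+1)(4e^\eta)^b}{t}}. \tag{7}$$

The partition is used only in the analysis.

**Stationary Networks:** Now let the links form a simple stationary marked point process in the plane, located at the transmitters, with finite intensity $\lambda$. Assume that the weights are symmetric, translation invariant functions of the configuration, and that almost surely

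$$\sum_jK_{ij}<\infty\quad\text{for every }i. \tag{8}$$

For example, take equal lengths, equal powers and path loss $|x|^{-\beta}$ with $\beta>2$, and suppose that no transmitter coincides with a receiver. Then (8) follows from Campbell's formula. This covers the Poisson bipolar network with echo, as well as clustered and repulsive patterns.

A *stationary schedule* is a random active set that is jointly stationary with the links. Its density of success is its mean goodput per unit area. The *spatial capacity* $d^*$ is the supremum of this density over all stationary schedules. Let $V_L$ be the finite network of links located in $[0,L)^2$.

**Theorem 4.** Consider a stationary network satisfying (8), at the price $\rho_*$.

(i) There is a stationary schedule that is almost surely a pure Nash equilibrium of the infinite network and has density of success at least $c_*d^*$.

(ii) For every $\varepsilon>0$ there are $\eta$ and $t_0$, independent of $L$, such that learning on $V_L$ from the empty set satisfies

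$$\frac1{tL^2}\int_0^t\mathbb E\,W(S_u)\,du\ge c_*d^*-\varepsilon\qquad\text{for all }t\ge t_0,\ L>0.$$

The price depends neither on $\lambda$, $T$ and $\beta$ nor on the law of the point process. The time $t_0$ given by (7) grows very fast as $\varepsilon\to0$, and we have not tried to optimize it.

## VII. ONE-WAY GOODPUT

In [1] only the forward packet matters. With $k_{ij}$ as in (1), put

$$D_i(S)=\sum_{j\in S}k_{ij},\qquad W_1(S)=\sum_{i\in S}e^{-D_i(S)},\qquad W_1^*=\max_SW_1(S).$$

The *one-way game* is the game of Section IV with the possibly asymmetric matrix $k$ in place of $K$. It admits no universal guarantee.

**Proposition 1.** Fix $\beta>2$ and $\varepsilon>0$. There are a threshold $T$ and a planar network with equal powers and path loss $|x|^{-\beta}$ in which, at every price, every Nash equilibrium of the one-way game has one-way goodput at most $\varepsilon W_1^*$.

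The echo repairs this, even when we count only the forward packets.

**Theorem 5.** Let $\sigma=e/(e-1)$. For arbitrary gains and powers as in Section II, every stable equilibrium $S$ of the game with echo at the price $e^{-\sigma}$ satisfies

$$W_1(S)\ge\frac{\sigma e^{1-\sigma}}{1+1/e}\,W_1^*>0.646\,W_1^*.$$

In the physical model of [1], a large threshold makes the one-way game nearly reciprocal. Call a profile a $\delta$-equilibrium if no link can gain more than $\delta$ by deviating.

**Theorem 6.** Assume equal link lengths, equal powers and path loss $|x|^{-\beta}$. For each $\delta\in(0,1/3]$ there is $T_0(\beta,\delta)$ with the following property. If $T\ge T_0$, then in every finite network the one-way game at the price $\rho_*$ has a pure $\delta$-equilibrium $S$ with $W_1(S)\ge(1-\delta)c_*W_1^*$.

## VIII. CONCLUSIONS

Under Rayleigh fading and reciprocal interference, one fixed price supports an equilibrium within nine percent of the optimal schedule in every network. We computed the exact guarantee of every price. We also showed that in stationary planar networks the optimal guarantee can be approached by a rule in which each link uses only its own success probability.

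Three questions remain open. Our extremal networks use general gain matrices, so the efficiency in Poisson networks with power-law path loss may exceed $c_*$. Theorem 2 covers stable equilibria only, and we do not know whether a tailored price together with the best equilibrium can beat $c_*$ in all networks. Finally, we have not determined the best constant in Theorem 5.

## APPENDICES

### Proof of Theorem 1(ii)

Weights that are not specified are zero. We fix a small $\delta\in(0,s)$, with $s+\delta<1$ when $s<1$. An equilibrium exists by Lemma 1. In each case we show that (4) determines it.

**Case $s\ge1$.** Take two links with weight $s-\delta$. Both must transmit. The goodput is $2e^{-s+\delta}$, and $W^*\ge1$. Let $\delta\to0$.

**Case $2/e\le s<1$.** The following construction works for all $s\in[1/2,1)$, and we reuse it below. Let $B$ be a set of $M$ links. Split it into a set $A$ of $a=\lceil(s+\delta)M\rceil$ links and the remainder $R$. Add a set $A'$ of $a$ further links. Put

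- weight $(2s-1)/a$ between every link of $A'$ and every link of $A$;
- weight $(s+\delta)/a$ between every link of $A'$ and every link of $R$.

We have $|R|\le(1-s-\delta)M$ and $(s+\delta)/a\le1/M$. So the interference at a link of $A'$ never exceeds $2s-1+(1-s-\delta)<s$, and all of $A'$ transmits. Each link of $A$ then has interference $2s-1<s$ and transmits. Each link of $R$ has interference $s+\delta$ and is silent. The equilibrium goodput is

$$2a\,e^{1-2s}. \tag{9}$$

Since $W^*\ge W(B)=M$, letting $M\to\infty$ and then $\delta\to0$ gives the ratio $2se^{1-2s}$.

**Case $s\le1/2$.** Let $O$ consist of $N\ge(1+s)/\delta$ links with pairwise weight $1/N$. Then $W(O)\ge N/e$. Define

$$v_0=s+\delta,\qquad w_l=\frac{s-\delta}{Nv_{l-1}},\qquad v_l=v_{l-1}-w_l,$$

and stop at the first index $M$ with $v_M<\delta$. For $l\le M$ we have $w_l\le s/(N\delta)$ and $v_l^2=v_{l-1}^2-2(s-\delta)/N+w_l^2$. Therefore

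$$\lim_{N\to\infty}\frac MN=\frac{(s+\delta)^2-\delta^2}{2(s-\delta)}, \tag{10}$$

which tends to $s/2$ as $\delta\to0$. Add a set $B=\{1,\dots,M\}$ of links, where link $l$ has weight $w_l$ with every link of $O$.

*Claim.* Consider an equilibrium of any network that contains this construction. If every link of $B$ receives interference less than $\delta$ from outside $O$, then $O$ is silent. This holds for every $s>\delta$.

To prove the claim, let $x=\sum_{j\in O}p_j$ and suppose that $p_i>0$ for some $i\in O$. We show by induction on $l$ that every link of $B$ transmits. If links $1,\dots,l-1$ do, then (3) and (4) give

$$s\ge I_i(p)\ge\frac{x-1}{N+1}+v_0-v_{l-1}.$$

Hence $x\le1+(N+1)(v_{l-1}-\delta)\le Nv_{l-1}$, where the last step uses $N\delta\ge1+s$. By (3), link $l$ receives at most $w_lx\le s-\delta$ from $O$. Its total interference is below $s$, so it transmits.

Thus all of $B$ transmits, and $I_i(p)\ge v_0-v_M>s$. This contradicts $p_i>0$ and proves the claim.

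In the network $O\cup B$, the only equilibrium is therefore $B$, with goodput $M$. The ratio is at most $eM/N$, which tends to $es/2$ by (10).

**Case $1/2<s<2/e$.** Build $O$ and $B$ as in the previous case. Split $B$ into $A$ and $R$, and add $A'$, as in the second case. Finally put weight $1$ between every link of $A'$ and every link of $O$.

Suppose that some link of $O$ has a positive MAP at equilibrium. Then (3) and (4) give $\sum_{j\in A'}p_j\le2s\le2$. The weights between $A'$ and $B$ are at most $1/a$. So each link of $B$ receives at most $2/a$ from $A'$, and this is less than $\delta$ for large $N$. The claim now gives a contradiction.

Hence $O$ is silent, and the argument of the second case applies to the remaining links. The equilibrium is $A\cup A'$. By (9), the ratio is at most $2e^{2-2s}a/N$. By (10), this tends to $s^2e^{2-2s}$ as $N\to\infty$ and then $\delta\to0$. ∎

### Proof of Theorem 2

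Put $\theta=2-2s_*\in(0,1)$ and define

$$F(s)=\theta s+(1-\theta)e\int_0^1(s-x)^+dx,\qquad G(s)=\max_{0\le u\le1}e^u(s-u/2).$$

We first show that $F\le c_*G$ on $(0,\infty)$.

On $[1/2,1]$ we have $G(s)=e^{2s-1}/2$, so

$$F(s)/G(s)=2se^{1-2s}\big(\theta+(1-\theta)es/2\big).$$

This function is log-concave. Its logarithmic derivative at $s_*$ is $-2+(2-\theta)/s_*=0$, and its value there is $c_*$. On $(0,1/2]$ the ratio is $\theta+(1-\theta)es/2$, which increases. On $[1,\infty)$ it is $\theta s/(e(s-1/2))+1-\theta$, which decreases. The inequality follows.

Let $\gamma=c_*+\varepsilon/2$, and fix an integer $M$ with $\gamma e^{-1/M}>c_*$. For large $n$, the network consists of the following parts:

- The part $O$ has $\lfloor\theta n\rfloor$ links with no weights inside $O$, and $N=\lfloor(1-\theta)en\rfloor$ links with pairwise weight $1/N$.
- For each $u\in\{0,1/M,\dots,1\}$, the part $Q_u$ has $N_u=\lceil\gamma ne^u\rceil$ links with pairwise weight $u/N_u$.

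Any two links in different parts have weight $\log|V|$. Note that $W^*\ge W(O)\ge n-2$.

Fix any $s>0$. Since $s\le G(s)$, every $S\subseteq O$ satisfies

$$\Psi_s(S)\le\theta ns+\sum_{j=0}^{N-1}(s-j/N)^+\le nF(s)+s\le(c_*n+1)G(s).$$

On the other hand, $\Psi_s(Q_u)\ge N_u(s-u/2)$. Rounding the maximizer in $G(s)$ down to the grid gives

$$\max_u\Psi_s(Q_u)\ge\gamma e^{-1/M}n\,G(s).$$

So for large $n$, and simultaneously for all $s$, no subset of $O$ is a stable equilibrium.

It remains to bound the goodput of all other sets. In a set that meets two parts, every link has interference at least $\log|V|$, so the goodput is at most $1$. A subset of $Q_u$ with $j$ links has goodput

$$je^{-u(j-1)/N_u}\le e^{1/N_u}N_ue^{-u}=(1+o(1))\gamma n,$$

because $xe^{-ux}$ increases on $[0,1]$. For large $n$, both bounds are at most $(c_*+\varepsilon)(n-2)$. ∎

### Proof of Theorem 3

Write $s=s_*$, $\Psi=\Psi_s$ and $m=2e^{1-2s}<1.25$, so that $m\kappa(s)=c_*$. The tangent to $e^{-x}$ at $2s-1$ gives

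$$e^{-x}\ge m(s-x/2)\qquad\text{for all }x\ge0. \tag{11}$$

For a block $B$, let $W_B(S)=\sum_{i\in S\cap B}e^{-I_i(S)}$. For a law $\mu$ on subsets of $V$, let $\mu^B$ be obtained by resampling the links of $B$ from the conditional law of $\pi$ given the other links.

*Step 1: resampled blocks are efficient.* Fix the active set $\xi$ outside $B$. The conditional law of $Y=S\cap B$ is proportional to $e^{\eta\Psi(Y|\xi)}$, where

$$\Psi(Y|\xi)=\Psi(Y)-\sum_{i\in Y,\ j\in\xi}K_{ij}.$$

By (11), $W_B(Y\cup\xi)\ge m\Psi(Y|\xi)$.

The logarithm of the conditional partition function equals $\eta\,\mathbb E\Psi(Y|\xi)$ plus the entropy, and the entropy is at most $|B|\log2$. Hence

$$\mathbb E\,\Psi(Y|\xi)\ge\max_Y\Psi(Y|\xi)-|B|(\log2)/\eta.$$

Let $S^*$ maximize $\Psi$, and delete from $S^*\cap B$ the links with $h_i>s$. Each deletion lowers $\Psi$ by at most $s$, and each remaining link receives at most $h_i$ from $\xi$. Therefore

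$$\max_Y\Psi(Y|\xi)\ge\Psi(S^*\cap B)-\sum_{i\in B}\min\{s,h_i\}.$$

Also $\sum_B\Psi(S^*\cap B)\ge\Psi(S^*)$. By Lemma 2, for every law $\mu$,

$$\sum_B\mu^B(W_B)\ge c_*W^*-2\sum_i\min\{1,h_i\}-n/\eta. \tag{12}$$

*Step 2: a spectral gap in each block.* Let $\operatorname{Var}_B$ denote the conditional variance under $\pi$ given the links outside $B$. The Dirichlet form of the chain is $\mathcal E(\varphi)=\sum_i\pi(\operatorname{Var}_{\{i\}}\varphi)$.

Run the chain in $B$ with the outside frozen, using the same clocks and the same uniform variables for all initial states. A revising link turns off with probability at least $1/(1+e^{\eta s})$, whatever the state. So all initial states lead to the empty set at time $1$ with probability at least

$$\Big(\frac{1-e^{-1}}{1+e^{\eta s}}\Big)^{|B|}\ge\delta:=(4e^\eta)^{-b}.$$

In unit time, the oscillation of any function thus contracts by the factor $1-\delta$. Applying this to eigenfunctions shows that the spectral gap is at least $\delta$. Summing the resulting Poincaré inequalities gives

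$$\sum_B\pi(\operatorname{Var}_B\varphi)\le\mathcal E(\varphi)/\delta. \tag{13}$$

*Step 3: entropy.* Let $\mu_u$ be the law of $S_u$ and let $\varphi_u=(d\mu_u/d\pi)^{1/2}$. The initial state has $\Psi\ge0$ by (4) and (5). So its relative entropy with respect to $\pi$ is at most

$$\log\sum_Se^{\eta\Psi(S)}\le n\log(1+e^{\eta s})\le n(\eta+1).$$

By reversibility and the inequality $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$, the relative entropy decreases at rate at least $4\mathcal E(\varphi_u)$. Therefore

$$\int_0^\infty\mathcal E(\varphi_u)\,du\le n(\eta+1)/4. \tag{14}$$

Draw $S$ from $\pi$, and obtain $S'$ by resampling $B$. By the Jensen and Cauchy–Schwarz inequalities,

$$\|\mu_u-\mu_u^B\|_{TV}\le\tfrac12\,\mathbb E\,|\varphi_u(S)^2-\varphi_u(S')^2|\le\sqrt{2\,\pi(\operatorname{Var}_B\varphi_u)}.$$

We have $0\le W_B\le|B|$ and $\sum_B|B|^2\le bn$. With (13) this yields

$$\Big|\mu_u(W)-\sum_B\mu_u^B(W_B)\Big|\le\sqrt{2bn\,\mathcal E(\varphi_u)/\delta}.$$

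By (14) and concavity, the average of the right side over $[0,t]$ is at most $n\sqrt{b(\eta+1)/(2\delta t)}$. Together with (12), this proves (7). ∎

### Proof of Theorem 4

Switching off the links outside a square only helps those inside it. Hence

$$\mathbb E\,W^*(V_L)\ge L^2d^*\qquad\text{for every }L. \tag{15}$$

Cut the plane along a square grid of side $\ell$, with an independent uniform shift. Let $h_i^\ell$ be the total weight between $i$ and the links outside its square. Any two fixed links are separated with probability tending to $0$ as $\ell\to\infty$. By (8) and dominated convergence,

$$\varepsilon_\ell:=\mathbb E\sum_{i\in V_1}\min\{1,h_i^\ell\}\longrightarrow0. \tag{16}$$

*Part (ii).* Partition $V_L$ by the grid, and split each square holding more than $b$ links into singletons. Let $\zeta_{\ell,b}$ be the mean number of links per unit area in such squares. For fixed $\ell$, it tends to $0$ as $b\to\infty$. By stationarity,

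$$\mathbb E\sum_{i\in V_L}\min\{1,h_i\}\le L^2(\varepsilon_\ell+\zeta_{\ell,b}).$$

Take expectations in (7), and use (15) and $\mathbb E|V_L|=\lambda L^2$. After division by $L^2$, the error terms do not depend on $L$. Choose $\ell$, $b$, $\eta$ and $t_0$ large, in that order.

*Part (i).* Treat each square as a separate network, and pick one of its stable equilibria uniformly at random. This defines a stationary schedule $x^\ell$. The interference $J_i$ that link $i$ receives from its own square satisfies (4), and $J_i\le I_i(x^\ell)\le J_i+h_i^\ell$.

For a configuration $\Phi$ and a schedule $x$, put

$$f_1=\sum_{i\in V_1}\min\big\{1,\ x_i(I_i(x)-s_*)^++(1-x_i)(s_*-I_i(x))^+\big\},\qquad f_2=\sum_{i\in V_1}x_ie^{-I_i(x)}.$$

Theorem 1(i) and (15) give

$$\mathbb Ef_1(\Phi,x^\ell)\le\varepsilon_\ell,\qquad\mathbb Ef_2(\Phi,x^\ell)\ge c_*d^*-\varepsilon_\ell.$$

Enumerate the links measurably, so that $x^\ell\in\{0,1\}^{\mathbb N}$. The conditional probabilities given $\Phi$ of the countably many cylinder sets are bounded functions of $\Phi$. Along a subsequence they all converge weakly in $L^2$. Their limits define a random schedule $x$ such that

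$$\mathbb Ef(\Phi,x^\ell)\to\mathbb Ef(\Phi,x)$$

whenever $f$ is measurable, continuous in $x$, and dominated by an integrable function of $\Phi$.

A translation only relabels the links in a $\Phi$-measurable way, so it preserves this class of functions. Hence $x$ is a stationary schedule.

By (8), each $I_i$ is continuous in $x$, so $f_1$ and $f_2$ belong to the class. By (16), $\mathbb Ef_1(\Phi,x)=0$ and $\mathbb Ef_2(\Phi,x)\ge c_*d^*$. The first identity and stationarity show that every link satisfies (4) almost surely. ∎

### Proof of Proposition 1

Take $n\ge2$, $T=1/n$ and $d=n^{-2/\beta}$. Place $n$ links with transmitters at $(0,0)$ and receivers at $(1,0)$. Add a short link from $(1+d,0)$ to $(1+2d,0)$. The long links alone give

$$W_1^*\ge n(1+1/n)^{1-n}\ge n/e.$$

The interference at the short link is always at most $nTd^\beta=n^{-2}$.

If $s>n^{-2}$, the short link transmits. Each long link then succeeds with probability at most $1/(1+Td^{-\beta})=1/(n+1)$, and the goodput is at most $2$.

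If $s\le n^{-2}$, let $x$ be the sum of the MAPs of the long links. A long link with a positive MAP has interference at least $(x-1)/(n+1)$ and at most $s$. Hence $x\le2$, and the goodput is at most $3$.

The ratio is at most $3e/n$ in both cases. ∎

### Proof of Theorem 5

By (2) and (5), $\Psi_\sigma(S)=\sum_{i\in S}(\sigma-D_i(S))$. The tangent bound $e^{-x}\ge e^{1-\sigma}(\sigma-x)$ gives $W_1(S)\ge e^{1-\sigma}\Psi_\sigma^*$ for every stable equilibrium $S$. It remains to show that

$$(1+z)\Psi_\sigma^*\ge\sigma W_1^*,\qquad z=1/e.$$

Let $O$ maximize $W_1$, and put $D_i=D_i(O)$ and $\nu_i=\lfloor D_i\rfloor$. For each integer $l\ge0$, form a random set $S_l$ by keeping each $i\in O$ independently with probability

$$t_{il}=z^{\nu_i-l}\,\mathbf 1\{\nu_i\ge l\}.$$

Give these sets the weights $\omega_0=1$ and $\omega_l=(1-z)z^l$ for $l\ge1$. The weights sum to $1+z$. Moreover,

$$\sum_l\omega_lt_{il}=z^{\nu_i}\big(1+(1-z)\nu_i\big),$$

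$$\sum_l\omega_lt_{il}t_{jl}\le z^{\nu_i+\nu_j}\Big(1+(1-z)\sum_{l=1}^{\nu_j}z^{-l}\Big)=z^{\nu_i}.$$

Since $\sigma(1-z)=1$, it follows that

$$(1+z)\Psi_\sigma^*\ge\sum_l\omega_l\,\mathbb E\Psi_\sigma(S_l)\ge\sum_{i\in O}e^{-\nu_i}\big(\sigma-(D_i-\nu_i)\big).$$

The functions $\sigma-x$ and $\sigma e^{-x}$ agree at $0$ and $1$. By convexity, the first dominates the second on $[0,1]$. So the last sum is at least $\sigma\sum_{i\in O}e^{-D_i}=\sigma W_1^*$. ∎

### Proof of Theorem 6

Let $r$ be the link length, and define the reciprocal network $K_{ij}=\min\{k_{ij},k_{ji},1\}$. We claim that for large $T$,

$$\min\{k_{ij},1\}\le(1+\delta)K_{ij}. \tag{17}$$

Only the case $K_{ij}=k_{ji}<1$ needs proof. In that case $|X_i-y_j|>r(T/(e-1))^{1/\beta}$, and $|X_j-y_i|\ge|X_i-y_j|-2r$. For $T\ge T_0(\beta,\delta)$ this gives

$$|X_j-y_i|^{-\beta}\le(1+\delta)|X_i-y_j|^{-\beta}.$$

Concavity of $\log(1+x)$ then yields $k_{ij}\le(1+\delta)k_{ji}$, which proves (17).

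Let $S$ be a stable equilibrium of $K$ at the price $\rho_*$. A link outside $S$ has $D_i(S)\ge I_i(S)\ge s_*$, so it cannot gain by transmitting.

For $i,j\in S$ we have $(1+\delta)K_{ij}\le(1+\delta)s_*<1$, so (17) gives $k_{ij}\le(1+\delta)K_{ij}$. Hence $D_i(S)\le I_i(S)+\delta$ for $i\in S$. Such a link succeeds with probability at least $\rho_*e^{-\delta}\ge\rho_*-\delta$, so it gains at most $\delta$ by stopping. Thus $S$ is a $\delta$-equilibrium of the one-way game.

Finally, $K\le k$ implies that the capacity $W^*$ of $K$ is at least $W_1^*$. By Theorem 1(i),

$$W_1(S)\ge e^{-\delta}W(S)\ge(1-\delta)c_*W_1^*.\qquad∎$$
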